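# The Number of Model Fits Needed for Black-Box FDR Control by Conditional Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how often a learning algorithm must be fitted in order to select variables with false discovery rate (FDR) at most $q$, when the covariate distribution is available only through samplers for one variable given the others. We introduce an audit of Selective SeqStep+ that controls the FDR in finite samples for every distribution and every learner. It applies to the sequential conditional randomization test, and to a variant whose total number of fits depends on $q$ alone; 34 fits suffice at $q=0.1$. For stable rankings and long lists of discoveries, the audited procedure asymptotically matches an oracle cutoff at any fixed level below $q$, however close. The oracle is charged for its false discoveries and for signals that still rank highly after being resampled. We verify stability for strongly convex penalized regression, with jittered scores, on well-conditioned Gaussian designs in the proportional regime. Finally, we prove a lower bound against all adaptive procedures with black-box access to the samplers and the learner. To be valid everywhere and match the oracle on a simple family of problems, $(1+o(1))\,q^{-1}\log(1/q)$ fits are necessary and sufficient as $q\to0$.

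## 1 Introduction

The paper that introduced the conditional randomization test also warned its readers [1]:

> One major limitation of the conditional randomization method is its computational cost.

We want to know how much of this cost is unavoidable. A geneticist can rank many thousands of variants with one run of a learning algorithm. Deciding where to cut the ranking by conditional randomization ordinarily takes at least one further run per variant. Even then, the resulting list has no general FDR guarantee.

Formally, we observe $n$ independent samples, stored as $\mathbf X\in\mathbb R^{n\times p}$ and $\mathbf Y\in\mathbb R^n$. Variable $j$ is *null* if $X_j\perp\!\!\!\perp Y\mid X_{-j}$, and $\mathcal H_0$ is the set of nulls. For a selected set $\hat S$,

$$
\operatorname{FDP}(\hat S)=\frac{|\hat S\cap\mathcal H_0|}{|\hat S|\vee1},\qquad \operatorname{FDR}=\mathbb E[\operatorname{FDP}(\hat S)].
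$$

A *learner* is a function $W$ that maps a data set to $p$ importance scores. A *fit* is one evaluation of $W$.

### 1.1 The conditional randomization test

A *copy* of column $j$ is a fresh draw from the law of $\mathbf X_j$ given $\mathbf X_{-j}$. We assume that exact copies can be drawn, and we assume nothing about $Y\mid X$. For a null $j$, the column and its copies are i.i.d. given $(\mathbf X_{-j},\mathbf Y)$. The conditional randomization test (CRT) [1] therefore obtains a valid $p$-value $p_j$ by ranking a statistic of $\mathbf X_j$ among its values on $B$ copies.

### 1.2 Selective SeqStep+

Selective SeqStep+ [3] takes a ranking of the variables and labels $b_j\in\{0,1\}$, usually $b_j=\mathbf 1\{p_j\le c\}$. Call $j$ a *winner* if $b_j=1$ and a *loser* otherwise. Let $T_k$ contain the first $k$ variables, with winners $T_k^+$ and losers $T_k^-$, and put $\kappa=c/(1-c)$. At level $\alpha$, the cutoff and the list are

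$$
\hat k(\alpha)=\max\{k:\ \kappa(1+|T_k^-|)\le\alpha|T_k^+|\},\qquad S=T^+_{\hat k(\alpha)}, \tag{1}
$$

with $\max\emptyset=0$.

The *sequential CRT* of Li and Candès [2] applies (1) to CRT $p$-values with a small $B$. Their recommended version ranks variable $j$ by a statistic symmetric in $\mathbf X_j$ and its copies, and uses one fit per variable. Their FDR bounds require a fixed or independent ranking, so this version is supported by simulation only. Under dependence, rules of the form (1) can fail badly [4].

### 1.3 Challenges and contribution

There are three questions.

The first concerns validity. We add an *audit* to (1), which resamples a few randomly chosen discoveries and checks that the list survives. Some checks resample two discoveries in succession. Theorem 1 shows that this controls the FDR under arbitrary dependence. Because of the two-step checks, $\alpha$ can be taken arbitrarily close to $q$ without increasing the number of reruns.

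The second concerns cost and power. We give a variant of the sequential CRT in which a whole run is a single fit, so that the total number of fits depends only on $q$. Theorem 2 compares it with an oracle when the ranking is stable and the list is long. Theorem 3 verifies stability for a class that includes the elastic net on correlated Gaussian designs.

The third is whether a different method could be cheaper. Theorem 4 considers all universally valid procedures that treat the samplers and the learner as black boxes. It shows that the optimal number of fits for matching the oracle is asymptotic to $q^{-1}\log(1/q)$, where power is required only on problems with independent covariates and a columnwise learner.

Several earlier methods reduce the cost of the CRT. The holdout and distilled tests [5, 6] give valid $p$-values but no general FDR guarantee. Liu [7] obtains asymptotic FDR control from approximate lasso updates. The finite-sample statements for semi-knockoffs [8] assume known conditional expectations, including some given the response. Knockoffs [1] need one fit but also a joint sampler, which can require exponentially many evaluations of a black-box density [9].

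The closest work is conditional calibration [10–12]. It corrects for dependence by computing, hypothesis by hypothesis, a conditional expectation of the whole procedure. We borrow its principle of rerunning with one variable resampled. We also use the exchangeability device of Besag and Clifford [13], leave-one-out accounting as in [14], the counting of artificial variables [15, 16], and the spot-checking idea from property testing [17].

## 2 Auditing Selective SeqStep+ under dependence

### 2.1 Flips

Let $\omega$ collect the data and the auxiliary random draws from which the ranking and labels are computed. We call $\omega$ a *state*. For each winner $j$, suppose we can produce a random new state $\omega^j$, the *flip* of $j$.

**Assumption 1.** For every null $j$ and every measurable $\varphi\ge0$,

$$
\mathbb E[b_j\,\varphi(\omega^j)]=\kappa\,\mathbb E[(1-b_j)\,\varphi(\omega)]. \tag{2}
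$$

In words, flipping a null winner gives a typical state in which that variable is a loser. The assumption involves one null at a time and allows any dependence between labels. Section 3 constructs flips for which it always holds.

### 2.2 The audit

Fix a tolerance $\varepsilon\in(0,1)$. A *step* from a state with nonempty list $S$ draws $j$ uniformly from $S$, flips it, and computes the new list $S'$ by (1). The step *succeeds* if $j$ is ranked at or before the new cutoff and

$$
|S\cap S'|\ge(1-\varepsilon)\max(|S|,|S'|). \tag{3}
$$

> **Procedure 1 (Audited Selective SeqStep+)**
>
> **Input:** a state $\omega$, level $\alpha\in(0,1)$, tolerance $\varepsilon$, integers $1\le m\le L$.
>
> 1. Compute $S$ from (1). Stop if it is empty.
> 2. Start $L$ independent walks at $\omega$. Each takes one step. If that step succeeds, each of the first $m$ walks takes a second step from the state it has reached.
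>
> **Output:** $S$ if every step succeeds, and $\emptyset$ otherwise.

The ranking and labels are computed at most $1+L+m$ times.

**Theorem 1 (Arbitrary dependence).** *Suppose Assumption 1 holds and*

$$
(1-\alpha)^L+(1-\alpha^2)^m\le1. \tag{4}
$$

*Then Procedure 1 satisfies*

$$
\operatorname{FDR}\le\frac{\alpha+5\varepsilon}{(1-\varepsilon)^2}.
$$

For example, $0.9^{23}+0.99^{10}<0.994$. Thus $L=23$ and $m=10$ satisfy (4) for every $\alpha$ sufficiently close to $0.1$. For any such $\alpha<0.1$, a small enough $\varepsilon$ gives $\operatorname{FDR}\le0.1$ with 34 runs.

The proof is in Appendix A.1; here is the intuition. Suppose a fraction $x>\alpha$ of the list is null. By (2), a step through a null can succeed with average probability at most about $\alpha/x$. This would bring the error back to $\alpha$, except that all the walks miss the nulls with probability $(1-x)^L$. Two successive steps through nulls succeed with average probability at most about $(\alpha/x)^2$, which is a stronger correction than needed. Condition (4) makes this surplus pay for the misses.

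## 3 Methods to flip a variable

Changing column $j$ changes the conditional laws of the other columns, so their copies must be updated. A *refresh* is a rule that turns a draw from the old conditional law into a draw from the new one. It is applied separately to each copy.

The *independent refresh* discards the copy and draws another; it needs only the sampler. The *quantile refresh* keeps each entry at the same conditional quantile, randomizing at atoms.

### 3.1 The sequential CRT

The state consists of the data, all copies, and an independent tie-breaker attached to each column and copy. Suppose $w=c(B+1)$ belongs to $\{1,\dots,B\}$. Variable $j$ wins when $\mathbf X_j$ has one of the $w$ largest of its $B+1$ statistics. As in [2], these statistics depend on $\mathbf X_{-j}$, $\mathbf Y$ and the $B+1$ vectors, and permuting the vectors permutes the statistics. The ranking is any function of the state.

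To flip $j$, exchange $\mathbf X_j$ with a copy chosen uniformly from those outside the top $w$. Then refresh the copies of all other variables.

### 3.2 Substitution: one fit per run

Fix $\delta\in(0,1)$ and put $c=1-\delta$. Draw the labels $b_j$ as independent $\operatorname{Bernoulli}(c)$ variables, independently of the data. Form a matrix $\mathbf M$ from $\mathbf X$ by replacing each loser with a copy, all copies being drawn independently given $\mathbf X$. Rank the variables by $W(\mathbf M,\mathbf Y)$. Ties are broken by a random order. That order, and any randomness in the learner, are drawn once and kept in all reruns.

To flip a winner $j$:

1. Replace column $j$ of $\mathbf X$ by a fresh copy.
2. Set $b_j=0$, and let the old column serve as the copy of $j$.
3. Refresh the copies of the other losers.

The learner therefore sees the same column $j$ before and after the flip. Only the other substituted columns change.

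**Proposition 1.** *Both constructions satisfy Assumption 1, for every distribution of $(X,Y)$ and every refresh.*

*Proof.* Let $j$ be null.

For substitution, the old and new columns $j$ are i.i.d. given $(\mathbf X_{-j},\mathbf Y,b)$. After the refresh, the other copies have their correct law given the new matrix. Hence the law of $\omega^j$ given $b_j=1$ is the law of $\omega$ given $b_j=0$. This is (2).

For the sequential CRT, let $V=(V_0,\dots,V_B)$ list the column and its copies, with their tie-breakers. These are i.i.d. given $(\mathbf X_{-j},\mathbf Y)$. Let $I$ be the set of the top $w$ positions, and put $\bar\varphi(V)=\mathbb E[\varphi(\omega)\mid V,\mathbf X_{-j},\mathbf Y]$. Write $V^{0h}$ for $V$ with positions $0$ and $h$ exchanged. By the refresh property and exchangeability, the left side of (2) equals

$$
\sum_{h=1}^B\frac{\mathbb E[\mathbf 1\{0\in I,\,h\notin I\}\,\bar\varphi(V^{0h})]}{B+1-w}
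=\sum_{h=1}^B\frac{\mathbb E[\mathbf 1\{h\in I,\,0\notin I\}\,\bar\varphi(V)]}{B+1-w}
=\kappa\,\mathbb E[\mathbf 1\{0\notin I\}\,\bar\varphi(V)].\qquad\square
$$

## 4 Power

### 4.1 Stable rankings

Validity needs no assumption on the learner. For power, we need flips to disturb the ranking only slightly.

Fix an integer $r$, the smallest list length of interest. The distance from $\omega$ to a state with top sets $T'_k$ is

$$
\rho=1\wedge\max_{k\ge r}\frac1k\Big(|T_k^+\triangle T_k'^+|+\kappa\big||T_k^-|-|T_k'^-|\big|+\kappa\big||T_k^-\cap\mathcal H_0|-|T_k'^-\cap\mathcal H_0|\big|\Big).
$$

Superscripts $j$ and $jl$ refer to the states after flipping $j$, and after flipping $j$ and then $l$. Define

$$
\Theta_k=\frac1k\sum_{j:\,b_j=1}\mathbf 1\{j\in T_k\triangle T_k^j\}+\frac1k\sum_{j\in T_k^+}\rho^j+\frac1{k^2}\sum_{j\in T_k^+}\ \sum_{l\in T_k^{j,+}}\big(\mathbf 1\{l\notin T_k^{jl}\}+\rho^{jl}\big),
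$$

and let $\theta=\max_{k\ge r}\mathbb E\,\Theta_k$.

Our benchmark is an oracle that knows $\mathcal H_0$ and cuts the same ranking at

$$
k^*(a)=\max\{k:\ |T_k^+\cap\mathcal H_0|+\kappa|T_k^-\setminus\mathcal H_0|\le a|T_k^+|\}. \tag{5}
$$

The first term is the realized number of false discoveries. The second charges for highly ranked nonnull losers, which under substitution are signals that score highly even after being replaced. When this term vanishes, the oracle takes the longest list with FDP at most $a$.

**Theorem 2 (Stable rankings).** *Consider a sequence of problems satisfying Assumption 1, with $c$ bounded away from zero,*

$$
\kappa/r\to0,\qquad\theta\log^2(ep/r)\to0.
$$

*Fix $L,m,\varepsilon$ and $0<a<\alpha_1<\alpha_2<1$. Run Procedure 1 at a level $\alpha$ drawn independently and uniformly from $[\alpha_1,\alpha_2]$, and call its output $\hat S$. Then*

$$
\mathbb P\big(\hat k(a)\ge r,\ \hat S\ne S\big)\to0,\qquad \mathbb P\big(k^*(a)\ge r,\ \hat S\not\supseteq T^+_{k^*(a)}\big)\to0.
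$$

The random level avoids values of $\alpha$ at which the cutoff jumps. Theorem 1 applies conditionally on $\alpha$. So if (4) holds strictly at $q$, the same $L$ and $m$ give FDR control at $q$ while matching the oracle at any prescribed $a<q$.

### 4.2 Penalized regression

Consider the learner

$$
\hat\beta(\mathbf M)=\arg\min_{\beta}\ \mathcal L(\mathbf M\beta;\mathbf Y)+\operatorname{Pen}(\beta),\qquad W_i=|\hat\beta_i|+\tau\zeta_i .
$$

Here $\tau>0$ is any fixed constant and the $\zeta_i$ are independent $\operatorname{Unif}[0,1]$ variables. Let $T_k^0$ be the top $k$ variables when this learner is applied to the unaltered data.

**Theorem 3 (Penalized regression).** *Let $p\to\infty$, and assume the following for a constant $C$.*

- *The rows of $\mathbf X$ are $\mathcal N(0,\Sigma/n)$. The eigenvalues of $\Sigma$ and the ratio $p/n$ lie in $[1/C,C]$.*
- *The loss $\mathcal L(\cdot;\mathbf Y)$ is convex with $C$-Lipschitz gradient, and $\|\nabla\mathcal L(0;\mathbf Y)\|=O_P(\sqrt n)$.*
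- *The penalty is finite, $(1/C)$-strongly convex, and minimized at zero.*

*Use substitution with the quantile refresh, $\delta\to0$ and $\delta p\to\infty$. Then the hypotheses of Theorem 2 hold with $r=\lceil\nu p\rceil$ for every fixed $\nu\in(0,1)$. Moreover, $\max_k|T_k^+\triangle T_k^0|=o_P(p)$.*

This covers the linear and logistic elastic net. It assumes neither sparsity nor a correctly specified model for the response.

## 5 The limit of faster computation

An *$N$-fit procedure* receives $(\mathbf X,\mathbf Y)$ and may query two black boxes, adaptively and with randomization.

- The sampler returns a fresh draw of any requested column, given any proposed values of the others. The number of these calls is bounded by some finite function of $(n,p)$, however large.
- The learner returns $W(\mathbf M,\mathbf y)$ for any proposed data set. At most $N$ of these calls are allowed.

The procedure is *valid at level $q$* if its FDR is at most $q$ for every distribution, every version of the conditional laws, and every learner. Audited substitution with the independent refresh is a $(1+L+m)$-fit procedure.

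We require power only on very simple problems. A *flag problem of level $a$ and size $R$* has $n=1$ and $p=R^2$ independent covariates. There are $\lfloor(1-a)R\rfloor$ nonnulls, and $Y$ is a function of them. The learner has the form $W_i=w_i(\mathbf M_i,\mathbf y)\in\{0,1\}$, and we say it *flags* the variables with score one. Given the response, it flags:

- each observed nonnull column with probability one;
- each null column with probability $a/R$;
- each copy of a nonnull column with probability at most $2/R$.

The set $S^0$ flagged on the observed data has size $(1+o_P(1))R$ and FDP tending to $a$. A procedure *recovers* these problems if $|S^0\setminus\hat S|=o_P(R)$ along every sequence of them with $R\to\infty$.

Let $N^*(q)$ be the smallest $N$ such that, for every $a\in(0,q)$, some $N$-fit procedure is valid at level $q$ and recovers the flag problems of level $a$. The procedure may depend on $a$.

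**Theorem 4 (The number of fits).** *Let $q\in(0,1)$.*

*(i) If $1\le m\le L$ and $(1-q)^L+(1-q^2)^m<1$, then $N^*(q)\le1+L+m$. Audited substitution attains this bound.*

*(ii) The number $N=N^*(q)$ satisfies*

$$
(x-q)(1-x)^N\le Nqx^2\qquad\text{for all }x\in(q,1). \tag{6}
$$

*Consequently,*

$$
N^*(q)=(1+o(1))\,\frac{\log(1/q)}{q}\qquad\text{as }q\to0.
$$

Taking $x=0.2$ in (6) gives $7\le N^*(0.1)\le34$.

For the lower bound, we construct a problem whose flagged set has FDP close to $x>q$ but which imitates a flag problem. The main difficulty is that one query may mix columns from many different resampling histories. Our construction ensures that each fit can expose the imitation along at most one such history.

## 6 Discussion

**Comparison with knockoffs.** If a knockoff sampler is supplied, one fit gives FDR control. This does not conflict with Theorem 4, whose lower bound concerns access through single-variable samplers. The hard distribution is artificial, and the bound need not hold within a known parametric family.

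**Short lists and unstable learners.** The audit reports the whole list or nothing. A flipped variable leaves the list, so a list shorter than $1/\varepsilon$ cannot pass. Our power results concern long lists, and we have not evaluated the method numerically. Stability for boosted trees and for the lasso without a ridge term remains open.

**The exact count.** Theorem 4 determines the leading term of $N^*(q)$. We do not know its value at conventional levels.

## A Proofs

### A.1 Proof of Theorem 1

Let $F(\omega)$ be the FDP of the list in state $\omega$. For $\varphi\ge0$, consider one step from $\omega$ and define

$$
(Q\varphi)(\omega)=\mathbb E\big[\mathbf 1\{j\text{ is null and the step succeeds}\}\,\varphi(\omega^j)\mid\omega\big].
$$

Set $Q\varphi=0$ when the list is empty.

Condition (3) has two consequences. First, the uniform distributions on the two lists are within total variation $\varepsilon$, so a successful step changes $F$ by at most $\varepsilon$. Second, $|S|\ge(1-\varepsilon)|S^j|$. Using the latter, then (2), then (1), we obtain

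$$
\begin{aligned}
\mathbb E[Q\varphi]&\le\frac1{1-\varepsilon}\sum_{j\in\mathcal H_0}\mathbb E\left[b_j\,\frac{\mathbf 1\{j\in T^j_{\hat k^j}\}}{|S^j|\vee1}\,\varphi(\omega^j)\right]\\
&=\frac1{1-\varepsilon}\,\mathbb E\left[\frac{\kappa|T^-_{\hat k}\cap\mathcal H_0|}{|S|\vee1}\,\varphi(\omega)\right]\le\frac{\alpha}{1-\varepsilon}\,\mathbb E[\varphi].
\end{aligned}\tag{7}
$$

**The probability of passing.** Put $h=Q1$, so that $h\le F$. Fix a state with $x=F(\omega)>0$. Holding the number $x$ fixed, define

$$
\tilde h=Q\big[(x-F+h)_+\big](\omega).
$$

Then $\tilde h\le xh$ and $\tilde h\le Q^21+\varepsilon h$ at $\omega$. Write $h=xu$ and $\tilde h=x^2v$, so that $0\le v\le u\le1$.

Count every walk as successful from the moment it picks a nonnull. A one-step walk then succeeds with probability at most $1-x+xu$. A two-step walk succeeds with probability at most

$$
1-x+Q(1-F+h)\le1-x+(1-x)xu+x^2v.
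$$

Let $D\in\{0,1,2\}$ be an auxiliary variable with $\mathbb P(D\ge1)=u$ and $\mathbb P(D=2)=v$. The two bounds are expectations of nonnegative nondecreasing functions of $D$, with values $(1-x,1,1)$ and $(1-x,1-x^2,1)$. By Chebyshev's association inequality, a product of such expectations is at most the expectation of the product. The audit therefore passes with conditional probability at most

$$
\Pi=(1-u)\,\pi_0(x)+(u-v)(1-\pi_2(x))+v,
$$

where $\pi_0(x)=(1-x)^L$ and $\pi_2(x)=1-(1-x^2)^m$.

**A linear majorant.** We construct nonnegative functions $g_0,g_1,g_2$ on $[0,1]$ satisfying

$$
g_0+\alpha g_1+\alpha^2g_2=\alpha, \tag{8}
$$

$$
x\pi_0\le g_0,\qquad x\le g_0+xg_1+x^2g_2,\qquad xg_2\le\pi_2. \tag{9}
$$

The inequalities (9) imply

$$
x\Pi\le g_0(x)+g_1(x)h+g_2(x)\tilde h. \tag{10}
$$

Indeed, both sides are affine in $(u,v)$, and (9) gives the inequality at the vertices $(0,0)$, $(1,1)$ and $(1,0)$.

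Put $\beta=\pi_0(\alpha)$. Condition (4) says $\beta\le\pi_2(\alpha)$. Since $m\le L$, we have $\pi_0+\pi_2\le1$, and so $\beta\le1/2$. Also $1-L\alpha\le\beta\le L\alpha^2$, which implies $\alpha\ge1/(L+1)$.

For $x\ge\alpha$, take

$$
g_0=x\pi_0,\qquad g_1=1-\pi_0-x\pi_0/\alpha,\qquad g_2=\pi_0/\alpha.
$$

Equation (8) holds, and the first two parts of (9) are equalities. The third holds at $x=\alpha$. It persists because $x\pi_0(x)$ decreases on $[\alpha,1]$ while $\pi_2$ increases. It also gives $g_1\ge1-\pi_0-\pi_2\ge0$.

For $x=t\alpha$ with $0\le t\le1$, take

$$
g_0=\alpha(1-t+t\beta),\qquad g_1=t(1-2\beta),\qquad g_2=t\beta/\alpha.
$$

Again (8) holds. Convexity gives $\pi_0(x)\le1-t+t\beta$, which proves the first part of (9). The second follows from

$$
g_0+xg_1+x^2g_2-x=\alpha(1-t)^2(1+t\beta).
$$

For the third, concavity of $y\mapsto1-(1-y)^m$ gives $\pi_2(x)\ge t^2\pi_2(\alpha)\ge t^2\beta=xg_2$.

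The two definitions agree at $\alpha$. Using $Lx(1-x)^{L-1}\le1$, differentiation shows that $g_1$ is $(2/\alpha)$-Lipschitz and $g_2$ is $\alpha^{-2}$-Lipschitz. Moreover, $g_2\le1/\alpha$.

**Conclusion.** States with $F=0$ contribute nothing to the FDR. Each successful step moves $F$ by at most $\varepsilon$, so (10) yields

$$
\operatorname{FDR}\le\mathbb E\Big[g_0(F)+Q\Big(g_1(F)+\frac{2\varepsilon}\alpha\Big)+Q^2\Big(g_2(F)+\frac{2\varepsilon}{\alpha^2}\Big)+\frac\varepsilon\alpha\,Q1\Big].
$$

By (7) and (8), the right side is at most $(\alpha+5\varepsilon)/(1-\varepsilon)^2$. $\square$

### A.2 Proof of Theorem 2

Put $\ell=\log(ep/r)$ and fix a small $\xi\in(0,1)$. Round the numbers $r(1+\xi)^i$ both up and down, capping them at $p$. This gives a grid of $O(\ell/\xi)$ integers such that every integer in $[r,p]$ has a grid point within a factor $1+\xi$ on each side.

**The cutoff is stable.** Choose $\eta\to0$ with $\eta\ell\to0$ and $\theta\ell/\eta\to0$. Work on the event $\hat k(a)\ge r$. Call a state *close* if its distance from $\omega$ is at most $c\eta$.

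In any state, an index $k$ satisfying the inequality in (1) at a level at most one has $|T_k^+|\ge ck$. Raising the level by $\eta$ thus creates slack of at least $c\eta k$. It follows that the level-$\alpha$ cutoff of every close state lies between $\hat k(\alpha-\eta)$ and $\hat k(\alpha+\eta)$.

Since $\hat k$ is nondecreasing,

$$
\int_{\alpha_1}^{\alpha_2}\log\frac{\hat k(t+\eta)}{\hat k(t-\eta)}\,dt\le2\eta\ell.
$$

By Markov's inequality, outside an event of probability $o(1)$ there is a grid point $g$ such that all close states have cutoffs in $[g,(1+3\xi)g]$. Each of their lists has at least $cg$ elements and differs from $T_g^+$ in at most $(3\xi+\eta)g$ elements. For small enough $\xi$, any two of these lists eventually satisfy (3).

**The audit passes.** By Markov's inequality and a union bound, with probability $1-o(1)$ we have $\mathbb E[\Theta_g\mid\omega]\le\xi c\eta$ at every grid point.

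A step from a close state succeeds if the new state is close and the chosen variable is in the top $g$ both before and after its flip. The variable is chosen outside the top $g$ with probability at most $3\xi/c$. By the definition of $\Theta_g$, the remaining ways to violate this condition have probability at most $\xi/c$ at the first step and $\xi/c^2$ at the second.

The audit thus fails with conditional probability at most $8L\xi/c^2$. Letting $\xi\downarrow0$ proves the first claim.

**Null losers count the false discoveries.** Define

$$
G_k=\frac{\kappa|T_k^-\cap\mathcal H_0|-|T_k^+\cap\mathcal H_0|}{k},
$$

and let $\psi$ truncate its argument to $[-1,1]$. Identity (2) extends to bounded functions. Applying it to $\mathbf 1\{j\in T_k\}\psi(G_k)$ gives, for $k\ge r$,

$$
\mathbb E[G_k\psi(G_k)]=\frac1k\sum_{j\in\mathcal H_0}\mathbb E\Big[b_j\big(\mathbf 1\{j\in T_k^j\}\psi(G_k^j)-\mathbf 1\{j\in T_k\}\psi(G_k)\big)\Big]\le2\theta,
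$$

because $|\psi(G_k^j)-\psi(G_k)|\le2\rho^j$. Hence $\mathbb P(|G_k|>\xi)\le2\theta/\xi^2$.

With probability $1-o(1)$, then, $|G_k|\le\xi$ throughout the grid. Both counts in $G_k$ are nondecreasing, and the winner count grows by at most one per position. So $|G_k|\le3\xi$ for all $k\ge r$. This proves $\max_{k\ge r}|G_k|=o_P(1)$.

**Comparison with the oracle.** Suppose $k=k^*(a)\ge r$. By (5) and the last paragraph,

$$
\kappa|T_k^-|\le a|T_k^+|+o_P(k).
$$

In particular, $|T_k^+|\ge(c-o_P(1))k$. Fix $a'\in(a,\alpha_1)$. Since $\kappa=o(r)$, the index $k$ satisfies the inequality in (1) at level $a'$, outside an event of probability $o(1)$. Then $\hat k(\alpha)\ge\hat k(a')\ge k$. The first claim, applied with $a'$, completes the proof. $\square$

### A.3 Proof of Theorem 3

Matrix norms are operator norms. Write $\hat\beta=\hat\beta(\mathbf M)$ and $s=\nabla\mathcal L(\mathbf M\hat\beta;\mathbf Y)$. The vector $-\mathbf M^\top s$ is a subgradient of the penalty at $\hat\beta$. Strong convexity therefore gives, for any matrix $E$,

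$$
\|\hat\beta(\mathbf M+E)-\hat\beta\|\le C\|E^\top s\|+C^2\|\mathbf M+E\|\,\|E\hat\beta\|. \tag{11}
$$

Let $\Omega=\Sigma^{-1}$ and $\Gamma=I-\Omega\operatorname{diag}(\Omega)^{-1}$, so $\|\Gamma\|=O(1)$. The columns of $\mathbf X\Gamma$ are the conditional means of the columns of $\mathbf X$. A full set of copies is $\mathbf X+\mathbf D$, where

$$
\mathbf D=\mathbf X(\Gamma-I)+\mathbf G
$$

and $\mathbf G$ has independent centered Gaussian entries of variance $O(1/n)$. Both $\|\mathbf X\|$ and $\|\mathbf D\|$ are $O_P(1)$.

**Substitution.** Put $P=\operatorname{diag}(1-b_i)$, so that $\mathbf M=\mathbf X+\mathbf DP$. Let $\hat\beta^0$ and $s^0$ correspond to the unaltered data. Strong convexity and the assumption on $\nabla\mathcal L(0;\mathbf Y)$ show that both have norm $O_P(\sqrt p)$.

The matrix $P$ is independent of $(\mathbf X,\mathbf Y,\mathbf D)$. Hence $P\hat\beta^0$ and $P\mathbf D^\top s^0$ have norm $O_P(\sqrt{\delta p})$, and (11) gives

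$$
\|\hat\beta-\hat\beta^0\|^2=O_P(\delta p). \tag{12}
$$

In particular, the initial state satisfies

$$
\|\mathbf X\|,\|\mathbf M\|=O_P(1),\qquad\|\hat\beta\|^2,\|s\|^2=O_P(p),\qquad\|P\hat\beta\|^2,\operatorname{tr}P=O_P(\delta p). \tag{13}
$$

**Flips.** Start from any state satisfying (13). Let $J$ be an independent uniform index; it is a winner with probability tending to one. Form $\mathbf D$ from the current $\mathbf X$ with fresh noise. Under the quantile refresh, flipping $J$ adds $E=\mathbf D_J\,e_J^\top\Gamma P$ to $\mathbf M$.

Averaging over $J$ alone,

$$
\mathbb E_J\|P\Gamma^\top e_J\|^2=O_P(\delta),\qquad\mathbb E_J(\mathbf D_J^\top s)^2=O_P(1),\qquad\mathbb E_J(e_J^\top\Gamma P\hat\beta)^2=O_P(\delta).
$$

By (11), the coefficient vector moves by $O_P(\sqrt\delta)$. The new state again satisfies (13), so the argument applies to a second independent uniform index $J'$. Thus $W^J-W$ and $W^{JJ'}-W$ are $o_P(1)$ in the maximum norm.

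**Ranks.** Given everything except $\zeta$, the scores are independent with densities at most $1/\tau$. By the uniform law of large numbers for intervals, every interval of length $t$ contains at most a fraction $t/\tau+o_P(1)$ of the winners' scores. The same holds for the losers, because $\delta p\to\infty$.

If no score moves by more than $t$, any variable entering or leaving $T_k$ has original score within $2t$ of the $k$th largest. The number of losers times $\kappa$ is $(1+o_P(1))p$. At most two labels change, and $\kappa=o(p)$. Letting $t\downarrow0$, we conclude that $\rho^J$ and $\rho^{JJ'}$ tend to zero in probability.

Likewise, the probability that $J$ or $J'$ lies in this window is $O(t)+o(1)$, uniformly in $k$. Since $p/k\le1/\nu$, bounded convergence gives $\theta\to0$. The other hypotheses of Theorem 2 are immediate.

Finally, (12) shows that, for fixed $t>0$, all but $o_P(p)$ scores are within $t$ of their values on the unaltered data. Threshold both score vectors at the $k$th largest entry of $W$. The resulting sets differ in $(O(t)+o_P(1))p$ elements, uniformly in $k$. Adjusting the second set to have size $k$ at most doubles the difference. Letting $t\downarrow0$ and removing the $o_P(p)$ losers proves the last claim. $\square$

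### A.4 Proof of Theorem 4

#### A.4.1 Upper bound

Given $a<q$, choose $\alpha\in(a,q)$ satisfying (4). Choose $\varepsilon$ so that the bound in Theorem 1 is at most $q$. Use substitution with the independent refresh and $\delta=(p+1)^{-1/4}$. This procedure is valid at level $q$.

In a flag problem, $\delta\to0$ and $\delta R\to\infty$. In each of the boundedly many runs, the ranking begins with the flagged variables. These comprise $(1+o_P(1))R$ winners and $(a+o_P(1))\delta R$ losers. The unflagged variables follow in the common random order. Among the first $t$ of them there are $\delta t+o_P(\delta(t+R))$ losers, uniformly in $t$, by the law of large numbers.

Every run therefore has cutoff

$$
\frac{1-a}{1-\alpha}R+o_P(R),
$$

which lies beyond the flagged variables. The lists agree up to $o_P(R)$ elements. A variable keeps its score when flipped and moves by $o_P(R)$ positions, so a uniformly chosen one stays before the cutoff with probability tending to one. The audit thus passes with probability tending to one, and the output contains all of $S^0$ except its $o_P(R)$ losers. This proves (i).

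#### A.4.2 Lower bound

Fix $a<q<x<1$ and a valid $N$-fit procedure that recovers the flag problems of level $a$. We will show that

$$
q\ge a+(x-a)(1-x)^N-Nax^2. \tag{14}
$$

Letting $a\uparrow q$ then gives (6).

Put $p=R^2$, $\lambda=a/R$, $s_0=\lfloor(1-a)R\rfloor$ and $w_0=\lfloor xR\rfloor$. The variables below have finite ranges. As in generic-model lower bounds [18], we give every possible value of every column, and of $Y$, an independent $\operatorname{Unif}[0,1]$ name. The procedure sees only names, while the black boxes can decode them. It guesses an unseen name with probability zero. An unrecognized column receives score zero, and an unrecognized response makes all scores zero.

We also use random integers from $\{1,\dots,K\}$. For fixed $R$, the number of oracle calls is bounded. As $K\to\infty$, the probability that a newly drawn integer repeats an earlier one in the same role tends to zero. We take this limit before $R\to\infty$ and ignore such repetitions.

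**The ideal experiment.** Choose $s_0$ signals uniformly at random. Let each column consist of a $\operatorname{Bernoulli}(\lambda)$ *coin* and a uniform *tag* in $\{1,\dots,K\}$, all independent. Let $Y$ record the signal columns. Flag a column if its coin is one, or if it is a signal with the recorded value. For $K\ge R$ this is a flag problem.

As $K\to\infty$, the procedure faces the following experiment.

- The set $S^0$ is uniform given its size, which is $s_0+\operatorname{Bin}(p-s_0,\lambda)$.
- An observed column is flagged exactly when its index is in $S^0$.
- Every sampler call returns a new independent name, whose flag is an independent $\operatorname{Bernoulli}(\lambda)$ variable.

By assumption, $|S^0\setminus\hat S|=o_P(R)$ in this experiment.

**The hard distribution.** Choose a uniform signal set $H$ of size $s_0+\operatorname{Bin}(p-s_0,\lambda)-w_0$, truncated to $[1,2R]$. Truncation has probability $o(1)$. Each column $i$ has a *core* $v_i$, consisting of a coin and a tag as above, and a *bit*. Signal bits are zero. The remaining bits are independent of the coins and tags. A configuration of them with sum $w$ has probability proportional to

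$$
\mathbf 1\{w\ge w_0-1\}\Big(\frac{\lambda}{1-\lambda}\Big)^{\max(w,w_0)}.
$$

If the other bits sum to at least $w_0$, a nonsignal bit is conditionally $\operatorname{Bernoulli}(\lambda)$. Taking ratios of consecutive probabilities shows that, uniformly in $H$,

$$
\mathbb P(w=w_0+d)\to(1-a/x)(a/x)^d,\qquad d=0,1,\dots \tag{15}
$$

Next, create a *register* $(i,u)$ for each index $i$ and each tuple $u$ of cores for the other columns. Registers have independent uniform contents in $\{1,\dots,K\}$. Column $l$ consists of its core and the contents of the following registers, which we say it *holds*:

- every register $(l,u)$;
- every register $(i,u)$ with $i\ne l$ and $u_l\ne v_l$.

The response records the signal columns. All variables outside $H$ are therefore null.

The columns other than $i$ determine every register except $(i,v_{-i})$. Resampling column $i$ thus draws its core from the conditional law given $v_{-i}$, and rewrites that one register. When the proposed values of the other columns have probability zero, let the sampler return a *dud*: a separate kind of value consisting only of a fresh coin and tag.

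**The hard learner.** On input $(\mathbf M,\mathbf y)$, a signal column equal to the one recorded in $\mathbf y$ is flagged. Other signal values, and duds, are scored by their coins.

For $i\notin H$, call register $(i,u)$ *bad* if $u$ disagrees with $\mathbf y$ on a signal core, or if the bits in $u$ sum to less than $w_0$. The *reference content* of a register is read from the signal columns in $\mathbf y$ if one of them holds it. Otherwise it is read from the first of $\mathbf M_1,\dots,\mathbf M_p$ that holds it.

If $\mathbf M_i$ differs from the reference on some bad register $(i,u)$, its score is its coin. Otherwise its score is its bit.

**A corrected experiment.** For the analysis, imagine replacing every reference content by that register's content in the observed data. The observed columns are then flagged exactly on

$$
S^0=H\cup\{i:\text{the observed bit of }i\text{ is }1\}.
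$$

Consider a sampler answer in a null column $i$. If the rewritten register is bad, its flag is its fresh coin. If the register is not bad, the conditioning values determine whether its fresh coin or its fresh bit is used, and each is $\operatorname{Bernoulli}(\lambda)$. Duds and signal copies use fresh coins. Hence every answer has a $\operatorname{Bernoulli}(\lambda)$ flag, independently of the past.

Given $S^0$, the corrected experiment is therefore the ideal one, and its transcript is independent of $H$. By (15), the size of $S^0$ is the ideal size plus a tight, asymptotically independent shift. The binomial variance diverges, so the shift changes the law by $o(1)$ in total variation.

Thus $|S^0\setminus\hat S|=o_P(R)$ in the corrected experiment too. All nonnulls lie in $H$, and $|H|=(1-x+o_P(1))R$, so

$$
\operatorname{FDP}(\hat S)\ge x-o_P(1). \tag{16}
$$

It remains to bound the chance that the actual learner ever disagrees with the corrected one.

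**The tree of sampler calls.** Build a tree whose vertices are full data vectors, with the observed vector as root. Suppose a call for column $i$ supplies the other coordinates of an existing vertex. Attach the resulting vector as a child of the earliest such vertex. The new edge rewrites one register. Calls rewriting the same register have the same parent. So the content written by an edge is present exactly at the vertices below that edge.

The vertices at which a given column value occurs form a connected subtree, its *range*. Since tags do not repeat, the definition of holding gives:

$$
\text{a value holds the register of an edge}\iff\text{its range does not contain that edge.} \tag{17}
$$

If two values have disjoint ranges, some edge separates them. By (17), both hold its register, and their contents differ. They cannot occur together with positive probability. Conversely, pairwise intersecting subtrees of a tree have a common vertex. It follows that every sampler call either extends the tree as described or returns a dud. In particular, the tree is determined by the transcript.

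**One fit tests one path.** For a learner query $\mathbf M$, call an edge *misleading* if the first column of $\mathbf M$ holding its register has its range below that edge.

All misleading edges lie on one path from the root. To see this, suppose $e$ and $f$ are misleading and neither is below the other. Let $\mathbf M_k$ and $\mathbf M_l$ be their respective first holders. These have disjoint ranges, so $k\ne l$. By (17), $\mathbf M_l$ also holds the register of $e$, which forces $k<l$. Symmetrically $l<k$, a contradiction.

Follow the path from the root through the last misleading edge. Let $j_1$ and $j_2$ be the first two distinct members of $S^0$ resampled along it, when they exist. They are determined by $S^0$ and the transcript.

The two learners can disagree on this query only if a misleading edge has a bad register $(i,u)$, with $i\notin H$, that the response does not hold. For such an edge, $u$ agrees with the observed signal cores, so no signal was resampled above it. The register is then bad because the bits in $u$ sum to less than $w_0$. Hence at least $w-w_0+1$ columns with observed bit one were resampled at or above this edge.

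Disagreement therefore requires $j_1\notin H$ when $w=w_0$. It requires both $j_1\notin H$ and $j_2\notin H$ when $w>w_0$.

**Conclusion.** In the corrected experiment, condition on $S^0$, $w$ and the transcript. The set $S^0\setminus H$ is a uniform subset of $S^0$ of size $w$, and $w/|S^0|\to x$ in probability. There are at most $N$ learner queries. The probability of no disagreement is thus at least $(1-x)^N-o(1)$ when $w=w_0$, and at least $1-Nx^2-o(1)$ when $w>w_0$.

Without a disagreement, the actual and corrected runs coincide. By (15) and (16), the FDR averaged over the hard problems is at least

$$
x\Big[\Big(1-\frac ax\Big)(1-x)^N+\frac ax\,(1-Nx^2)\Big]-o(1).
$$

Validity bounds this average by $q$. This proves (14), and hence (ii).

#### A.4.3 Asymptotics

For small $q$, take $L=\lceil q^{-1}\log(1/q)\rceil$ and $m=\lceil2/q\rceil\le L$. Then $(1-q)^L<q$ and $(1-q^2)^m\le e^{-2q}\le1-q$. Part (i) gives $N^*(q)\le(1+o(1))\,q^{-1}\log(1/q)$.

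Conversely, suppose $N^*(q)\le t\,q^{-1}\log(1/q)$ along a sequence $q\to0$, for some $t<1$. Choose $\eta>0$ with $t(1+\eta)<1$, and put $x=(1+\eta)q$ in (6). The left side is at least $q^{1+t(1+\eta)+o(1)}$, while the right side is at most $q^{2-o(1)}$. This is impossible for small $q$. $\square$
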